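\documentclass[11pt]{article}

\usepackage[vmargin=30mm,hmargin=33mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,thmtools,thm-restate}
\usepackage{microtype,hyperref}

\declaretheorem{theorem}
\declaretheorem[numberlike=theorem]{lemma}
\declaretheorem[numberlike=theorem]{corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\unit}[1]{\langle #1\rangle}
\newcommand{\mm}[1]{\langle #1,#1,#1\rangle}
\newcommand{\ralg}{\rho_{\mathrm{alg}}}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title{Limits of Algebraic Methods in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censor-Hillel et al.\ [PODC 2015] showed that the \emph{congested clique} can multiply matrices and count short cycles in $O(n^{1-2/\omega+\eps})$ rounds, where $\omega$ is the matrix multiplication exponent. We prove that $1-2/\omega$ is a \emph{lower} bound on the round exponent of every \emph{algebraic algorithm} for counting certain larger weighted subgraphs. In such an algorithm a message is an element of an infinite field, and a node may evaluate arbitrary rational functions of its data at no cost. For algebraic algorithms we show that:
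\begin{itemize}
\item[--] counting weighted $k$-cliques takes $\Omega(n^{1-2/\omega-\eps})$ rounds for every fixed $k\ge 8$, and over $\C$ so does deciding deterministically whether the count is zero,
\item[--] in characteristic zero, the counting bound also holds for $k$-cycles with $k\ge 16$, and for every fixed pattern that has a large enough matching and no isolated vertices, and
\item[--] the round exponent of every bilinear problem given by Kronecker powers, including matrix multiplication, has an exact formula in terms of Strassen's asymptotic spectrum.
\end{itemize}
The bound $n^{1-2/\omega}$ is polynomial if and only if $\omega>2$. We do not prove it for triangles, or for algorithms that operate on the bits of their input.
\end{abstract}

\begin{table}[b!]
\centering
\begin{tabular*}{\linewidth}{@{}l@{\extracolsep{\fill}}ll@{}r@{}}
\toprule
& \multicolumn{3}{c}{Rounds of an algebraic algorithm} \\
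\cmidrule{2-4}
Problem & This work & Known algorithm & \\
\midrule
weighted $k$-clique counting, $k\ge 8$ & $\Omega(n^{1-2/\omega-\eps})$ & $O(n^{1-2/k})$ & \cite{DLP} \\
\ \ $\cdot$ testing for zero, over $\C$ & $\Omega(n^{1-2/\omega-\eps})$ & $O(n^{1-2/k})$ & \cite{DLP} \\
\ \ $\cdot$ counting, $k\ge 10$ & $\Omega(n^{1-1/\sigma-\eps})$ & $O(n^{1-2/k})$ & \cite{DLP} \\
weighted $k$-cycle counting, $k\ge 16$ & $\Omega(n^{1-2/\omega-\eps})$ & $O(n^{1-2/k})$ & \cite{DLP} \\
\midrule
matrix multiplication & formula for exponent & $O(n^{1-2/\omega+\eps})$ & \cite{CKKLPS} \\
worst case over Kronecker powers & exponent $1-1/\sigma$ & & \\
\bottomrule
\end{tabular*}
\caption{Summary of results. Here $\sigma\ge\omega/2$ is the worst-case exponent of asymptotic tensor rank. The bound for cycles is for characteristic zero, and the bound for testing is for deterministic algorithms.}\label{tab:results}
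\end{table}

\section{Introduction}

Algebra has been one of the most productive sources of algorithms for the congested clique, the model in which each of $n$ nodes can send one short message to every other node in each round. Censor-Hillel, Kaski, Korhonen, Lenzen, Paz and Suomela~\cite{CKKLPS} turned every bilinear matrix multiplication algorithm into a distributed one. They obtained $O(n^{1-2/\omega+\eps})$ rounds for matrix products, for counting short cycles and for several distance problems. With the recent bound $\omega\le 9/4$~\cite{OpenAI,ABZ}, this is $O(n^{1/9+\eps})$.

The same paper asks whether there are corresponding lower bounds. The bounds it gives for the unicast model concern the ways of distributing one prescribed circuit. They say nothing about an algorithm that is designed for the congested clique and uses the fact that local computation is free. This freedom is considerable. A node that receives $n$ numbers can evaluate any bilinear map on them, which in general takes $\Omega(n^2)$ multiplications. Thus a single round may perform $\Omega(n^3)$ multiplications in total, and a sequential simulation cannot turn the assumption $\omega>2$ into any bound on the number of rounds.

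In this paper we show that $\omega>2$ nevertheless implies polynomial round lower bounds for natural graph problems. The bounds hold for all algebraic algorithms, with no limit on local computation. The main idea is to plant in the input a tensor that is nearly as hard, for its size, as anything a node could evaluate. The unknown power of local computation then appears on both sides of an inequality, and cancels. The results are collected in Table~\ref{tab:results} and described below.

\subsection{Algebraic Algorithms on a Congested Clique}

Throughout, $\F$ is an infinite field, $\omega$ is the exponent of matrix multiplication over $\F$, and $\eps>0$ is an arbitrary constant. In an \emph{algebraic algorithm}, every message is one element of $\F$. Each message and each output of a node is a rational function of the inputs of that node and of the messages it has received. These functions may have any degree and any circuit size, and they may depend on $n$ in any way. We assume that an algorithm runs for at least one round. The ring matrix multiplication and the trace computations of~\cite{CKKLPS} are algebraic, and so is any scheme that encodes the input by linear or polynomial maps and combines the results by interpolation.

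For our counting lower bounds, the algorithm only has to be defined and correct on a Zariski-dense set of inputs. These bounds therefore extend to algorithms that make finitely many tests and random choices. Indeed, such an algorithm has finitely many execution paths. If every input has a correct execution, then some path is correct on a dense set.

\paragraph{Weighted counting.}
In a graph problem, each pair of nodes $\{u,v\}$ has a weight $w_{uv}\in\F$ that is known to $u$ and $v$; non-edges have weight zero. For a fixed pattern $H$, \emph{counting weighted copies of $H$} means that one node outputs
\[
\Sub_H(w)=\sum_{H'\subseteq K_n,\ H'\cong H}\ \prod_{e\in E(H')}w_e\,.
\]
For weights in $\{0,1\}$, this is the number of copies of $H$. As is usual in algebraic complexity, the algorithm has to compute the polynomial, and not only its values on $\{0,1\}$.

\subsection{Lower Bounds in Subgraph Counting}

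\paragraph{Cliques.}
Our main result is the following.

\begin{restatable}{theorem}{thmcliques}\label{thm:cliques}
For every fixed $k\ge 8$, an algebraic algorithm that counts weighted $k$-cliques in the congested clique takes $\Omega(n^{1-2/\omega-\eps})$ rounds.
\end{restatable}

Read in the other direction, an algebraic algorithm with $O(n^{\gamma})$ rounds, where $0\le\gamma<1$, implies $\omega\le 2/(1-\gamma)$, however expensive its local functions are. If $\omega=9/4$, the lower bound is $\Omega(n^{1/9-\eps})$. An arithmetic circuit lower bound for rectangular matrix multiplication that would imply $\omega>2$ has recently been claimed; see the account in~\cite[Section~1]{BG}. We have not verified this claim, and our proofs do not use it.

The bound persists when the output is a single bit.

\begin{restatable}{theorem}{thmzero}\label{thm:zero}
Let $\F=\C$ and fix $k\ge 8$. A deterministic algebraic algorithm with finitely many equality tests that decides, for every input $w$, whether $\Sub_{K_k}(w)=0$ takes $\Omega(n^{1-2/\omega-\eps})$ rounds.
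\end{restatable}

\paragraph{Cycles and other patterns.}
Cycles of length at most $7$ can be counted with a few matrix products~\cite{CKKLPS}. For long cycles, and for many other patterns, we get a lower bound.

\begin{restatable}{theorem}{thmpatterns}\label{thm:patterns}
Let $\F$ have characteristic zero. There is an absolute constant $c_0$ such that an algebraic algorithm needs $\Omega(n^{1-2/\omega-\eps})$ rounds to count weighted copies of a fixed graph $H$ without isolated vertices, in each of the following cases:
\begin{enumerate}
\item[(a)] $H$ has the three-dimensional cube as a minor,
\item[(b)] $H$ is a cycle of length at least $16$,
\item[(c)] $H$ has a matching with $c_0$ edges.
\end{enumerate}
\end{restatable}

\paragraph{Any number of processors.}
An algebraic algorithm on $P$ processors has \emph{load} $s$ if, over the whole execution, each processor holds at most $s$ inputs and received messages, and produces at most $s$ messages and outputs. An $R$-round congested clique algorithm for a graph problem has $P=n$ and load $n(R+1)$.

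Let $\sigma$ be the least number such that every $d\times d\times d$ tensor has asymptotic rank at most $d^{\sigma}$. It is known that $\omega/2\le\sigma\le 2\omega/3$~\cite{Strassen88,KM}.

\begin{restatable}{theorem}{thmload}\label{thm:load}
For every fixed $k\ge 10$ and every $P$, an algebraic algorithm that counts weighted $k$-cliques of an $n$-vertex graph on $P$ processors has load $\Omega(n^{2-\eps}/P^{1/\sigma})$. In particular, its load is $\Omega(n^{2-\eps}/P^{2/\omega})$.
\end{restatable}

\subsection{Applications in Matrix Multiplication}

\paragraph{Exact exponents.}
For bilinear problems with a recursive structure, our lower bound method is complete. Let $T$ be a non-zero $d\times d\times d$ tensor with $d\ge 2$. The \emph{$T$-product} is the task of evaluating the bilinear map $T^{\otimes k}$, where $k=\lfloor 2\log_d n\rfloor$, with $O(n)$ inputs and outputs at each node. Let $\ralg(T)$ be the infimum of all $\gamma\ge 0$ for which an algebraic algorithm does this in $O(n^\gamma)$ rounds.

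The answer is expressed through Strassen's \emph{asymptotic spectrum} $\Delta$, the set of additive, multiplicative and monotone measures of tensors, which we recall in Section~\ref{sec:tensors}. For $\lambda\in\Delta$, let
\begin{equation}\label{eq:sigma}
\sigma_\lambda=\sup\bigl\{\log_r\lambda(U) : r\ge 2,\ U \text{ is a non-zero $r\times r\times r$ tensor}\bigr\}\,.
\end{equation}

\begin{restatable}{theorem}{thmformula}\label{thm:formula}
For every non-zero $d\times d\times d$ tensor $T$ with $d\ge2$,
\[
\ralg(T)=\max\Bigl\{0,\ \sup_{\lambda\in\Delta}\frac{2\log_d\lambda(T)-1}{\sigma_\lambda}-1\Bigr\}\,.
\]
\end{restatable}

\begin{restatable}{corollary}{corworst}\label{cor:worst}
The supremum of $\ralg(T)$ over all tensors $T$ is $1-1/\sigma$.
\end{restatable}

\paragraph{The distributed exponent.}
Matrix multiplication is the $T$-product for the tensor $T=\mm{2}$ of the $2\times 2$ matrix product. We write $\ralg$ for its exponent; this is the algebraic version of the exponent $\rho$ of~\cite{CKKLPS}. Let $\omega_\lambda=\log_2\lambda(\mm{2})$.

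\begin{restatable}{corollary}{cormm}\label{cor:mm}
We have
\[
\frac{\omega-1}{\sigma}-1\ \le\ \ralg=\max_{\lambda\in\Delta}\frac{\omega_\lambda-1}{\sigma_\lambda}-1\ \le\ 1-\frac{2}{\omega}\,.
\]
The last inequality is an equality if and only if some $\lambda\in\Delta$ has $\omega_\lambda=\omega$ and $\sigma_\lambda=\omega/2$.
\end{restatable}

Thus an algebraic algorithm can improve on the exponent of~\cite{CKKLPS} only if $\sigma>\omega/2$, that is, only if some tensor is asymptotically harder than a matrix product of the same size. The corollary reduces the optimality of that algorithm to a question about tensors. It does not give the numerical value of $\ralg$, and we do not know whether $\omega>2$ implies $\ralg>0$.

\subsection{Additional Related Work}

Polynomial lower bounds in the congested clique are known for \emph{listing} triangles and cliques~\cite{IL,PRS,FGKO}, where the output itself forces the communication. For problems with short outputs, Drucker et al.~\cite{DKO} showed that hard functions exist, but that explicit lower bounds would imply new circuit lower bounds. Korhonen and Suomela~\cite{KS} proved hierarchy theorems and gave reductions between problems in the model. The survey~\cite{Survey} records the lack of lower bounds for clique detection. Lingas~\cite{Lingas} relates the number of rounds to the total local work, which our algorithms do not pay for. To our knowledge, no super-constant lower bound for counting a fixed pattern was known for general algebraic algorithms, even assuming $\omega>2$.

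In parallel computing, communication bounds of the form $n^2/P^{2/\omega_0}$ are known for implementations of Strassen-like algorithms with exponent $\omega_0$~\cite{BDHS,BDHLS}. Rank expansion extends this approach to other prescribed bilinear algorithms~\cite{SDH,JZS}. Theorem~\ref{thm:load} has the same form. It concerns a harder problem, but it does not prescribe the computation.

Several of our tools are classical. Abelson~\cite{Abelson} and Luo and Tsitsiklis~\cite{LT} bounded the communication of smooth and algebraic protocols by the ranks of matrices of derivatives. Splitting a computation into homogeneous parts goes back to Strassen~\cite{Strassen73}. Our passage from evaluation to testing follows the idea of B\"urgisser~\cite{Burgisser} of approaching a hypersurface through nearby level sets. The passage to other patterns uses the homomorphism expansion, as in the work of Curticapean, Dell and Marx~\cite{CDM}. Kaski and Micha{\l}ek~\cite{KM} studied the exponent $\sigma$ and constructed explicit tensors that approach it. What is new here is the use of an extremal tensor to account for unlimited local computation, and its embedding in a small graph pattern.

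\section{Decomposing Algebraic Algorithms}

In this section we show that the third derivative of anything computed with small load is a sum of few small tensors.

\subsection{Tensors and Spectral Points}\label{sec:tensors}

\paragraph{Preliminaries.}
A \emph{tensor} is a trilinear form $T(x,y,z)$ over $\F$; its bilinear map sends $(x,y)$ to the coefficients of the variables $z$. We write $S\le T$ if $S(x,y,z)=T(Ax,By,Cz)$ for linear maps $A,B,C$. A tensor $S$ has \emph{size at most $s$} if $S\le T$ for some $s\times s\times s$ tensor $T$. Direct sums and Kronecker products are denoted by $\oplus$ and $\otimes$. We use the notation
\[
\unit{r}=\sum_{i\in[r]}x_iy_iz_i\,,\hspace{10mm}
\langle a,b,c\rangle=\sum_{i\in[a],\,j\in[b],\,k\in[c]}x_{ij}y_{jk}z_{ki}\,.
\]
The \emph{rank} of $T$ is the least $r$ with $T\le\unit{r}$, and the \emph{asymptotic rank} is the limit of $\rank(T^{\otimes t})^{1/t}$. The tensor $\mm{q}$ has rank $q^{\omega+o(1)}$, and $\mm{2}$ has asymptotic rank $2^\omega$. The only numerical upper bound on $\omega$ that we need is $\omega<5/2$~\cite{CW}.

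\paragraph{Spectral points.}
A \emph{spectral point} is a map $\lambda$ from tensors to non-negative reals that is monotone under $\le$, additive under $\oplus$ and multiplicative under $\otimes$, and that has $\lambda(\unit{1})=1$. The set of spectral points is $\Delta$. One example is the dimension of the span of the partial derivatives $\partial T/\partial x_i$, which we call the \emph{flattening rank}.

\begin{theorem}[Strassen~\cite{Strassen88}]\label{thm:duality}
The set $\Delta$ is compact in the topology of pointwise convergence. The asymptotic rank of $T$ is $\max_{\lambda\in\Delta}\lambda(T)$. If $\lambda(S)\le\lambda(T)$ for all $\lambda\in\Delta$, then $S^{\otimes t}\le\unit{2^{o(t)}}\otimes T^{\otimes t}$.
\end{theorem}

In particular, $\omega=\max_\lambda\omega_\lambda$ and $\sigma=\sup_\lambda\sigma_\lambda$. Every $\lambda\in\Delta$ satisfies $1\le\lambda(T)\le\rank(T)$ for $T\ne0$. Since $aS+bT\le S\oplus T$ for scalars $a$ and $b$, it also satisfies
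\begin{equation}\label{eq:subadd}
\lambda(aS+bT)\le\lambda(S)+\lambda(T)\,.
\end{equation}
By~\eqref{eq:sigma}, a tensor of size at most $s$ has value at most $s^{\sigma_\lambda}$. The tensors $\unit{2}$ and $\mm{2}$ show that $\sigma_\lambda\ge\max\{1,\omega_\lambda/2\}$.

We need two more known facts, and include their short proofs.

\begin{lemma}[\cite{Strassen88}]\label{lem:cube-power}
If $T$ has size at most $r$, then $T^{\otimes3}\le\mm{r^2}$.
\end{lemma}

\begin{proof}
An $r\times r\times r$ tensor can be written as $\sum_{i,j}x_iy_j\ell_{ij}(z)$ with linear forms $\ell_{ij}$, so $T\le\langle r,1,r\rangle$. By symmetry, $T\le\langle r,r,1\rangle$ and $T\le\langle 1,r,r\rangle$. Take the Kronecker product of these three relations.
\end{proof}

\begin{lemma}[\cite{CHNVZ}]\label{lem:closed}
For $\lambda\in\Delta$ and $M\ge0$, the $N\times N\times N$ tensors $T$ with $\lambda(T)\le M$ form a Zariski-closed set.
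\end{lemma}

\begin{proof}
Call the set $\mathcal S$, and let $T$ be in its closure. A linear functional that vanishes on $S^{\otimes t}$ for all $S\in\mathcal S$ defines a polynomial that vanishes on $\mathcal S$, so the functional also vanishes on $T^{\otimes t}$. Hence $T^{\otimes t}$ is in the span of these powers. The span has dimension at most $(t+1)^{N^3}$, which bounds the number of monomials of degree $t$ in $N^3$ variables. By~\eqref{eq:subadd}, we have $\lambda(T)^t\le(t+1)^{N^3}M^t$. Let $t\to\infty$.
\end{proof}

\subsection{Third Derivatives}

\paragraph{Preliminaries.}
Let $x$, $y$ and $z$ be three vectors of $N$ indeterminates each. Let $\mathcal A$ be the quotient of $\F[x,y,z]$ in which the product of any two indeterminates from the same vector, equal or not, is zero. An element $a\in\mathcal A$ is a sum of eight components,
\[
a=a^0+a^x+a^y+a^z+a^{xy}+a^{xz}+a^{yz}+a^{xyz}\,,
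\]
where $a^0$ is a constant, $a^x$ is linear in $x$, $a^{xy}$ is bilinear in $x$ and $y$, and so on. The element $a$ is invertible if $a^0\ne0$. For a rational function $g$ of $N$ variables that is defined at $w\in\F^N$, its \emph{third derivative} is the tensor
\[
D^3g(w)=g(w+x+y+z)^{xyz}\,.
\]
We say that an algorithm is \emph{defined at $w$} if no denominator of a local function vanishes during its execution on $w$. This is a Zariski-open condition on $w$.

\paragraph{Overview.}
A trilinear term can arise in two ways. A processor may multiply three linear terms that it holds. Alternatively, a bilinear term made by one processor may later be multiplied by a linear term, possibly elsewhere. We charge the second kind of product to the processor that made the bilinear term. It can make only one such term of each type per message.

\begin{lemma}\label{lem:decomposition}
Let an algebraic algorithm with $P$ processors and load $s$ be defined at $w$, and let $g$ be its output, viewed as a rational function. Then $D^3g(w)$ is a sum of $4P$ tensors of size at most $s$. Consequently, $\lambda(D^3g(w))\le 4Ps^{\sigma_\lambda}$ for all $\lambda\in\Delta$.
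\end{lemma}

\begin{proof}
Run the algorithm over $\mathcal A$ on the input $w+x+y+z$. All denominators are invertible, and the output is $g(w+x+y+z)$.

Let $X$, $Y$ and $Z$ be the spaces of linear forms in $x$, $y$ and $z$. For a processor $v$, let $X_v\subseteq X$ be the span of the components $a^x$ of its inputs and received messages $a$. Define $Y_v$ and $Z_v$ likewise. These spaces have dimension at most $s$.

Consider a value $b=f(a_1,\dotsc,a_r)$ produced by $v$, and write $\bar a_i=a_i-a_i^0$. Any product of four elements $\bar a_i$ is zero. The power series of $f$ at $(a_1^0,\dotsc,a_r^0)$ therefore gives constants $c_i,c_{ij},c_{ijk}\in\F$ with
\begin{equation}\label{eq:taylor}
b=b^0+\sum_i c_i\bar a_i+\sum_{i,j}c_{ij}\bar a_i\bar a_j+\sum_{i,j,k}c_{ijk}\bar a_i\bar a_j\bar a_k\,.
\end{equation}

The $yz$-component of~\eqref{eq:taylor} has the form $b^{yz}=\sum_i c_ia_i^{yz}+q_b$, where $q_b\in Y_v\otimes Z_v$. Let $Q_v^{yz}$ be the span of the forms $q_b$ over all values $b$ produced by $v$. It has dimension at most $s$. The inputs have no bilinear components. By induction along the execution, the $yz$-component of every value thus lies in $\sum_v Q_v^{yz}$. The same holds for the analogous spaces $Q_v^{xz}$ and $Q_v^{xy}$.

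Now take the $xyz$-component of~\eqref{eq:taylor}. The first sum contributes a linear combination of earlier trilinear components. The second contributes a linear combination of products $a_i^xa_j^{yz}$, $a_i^ya_j^{xz}$ and $a_i^za_j^{xy}$. The third contributes an element of $X_v\otimes Y_v\otimes Z_v$. By a second induction, the $xyz$-component of every value lies in
\[
\sum_v\Bigl(X_v\otimes Y_v\otimes Z_v\;+\;X\otimes Q_v^{yz}\;+\;Y\otimes Q_v^{xz}\;+\;Z\otimes Q_v^{xy}\Bigr)\,.
\]
An element of $X\otimes Q_v^{yz}$ can be written as $\sum_{i=1}^{s}\ell_i(x)q_i(y,z)$ with $q_i\in Y_v\otimes Z_v$. It depends on at most $s$ linear forms in each of $x$, $y$ and $z$, so it has size at most $s$. The same is true for the other three spaces. The last claim follows from~\eqref{eq:subadd}.
\end{proof}

Our hard inputs are very special, and an algorithm need not be defined at them. The next lemma removes this difficulty. An \emph{instance} of a polynomial $F$ is a polynomial $F(w+Ax+By+Cz)$, where $w$ is a constant vector and $A,B,C$ are linear maps.

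\begin{lemma}\label{lem:capacity}
Let an algebraic algorithm with $P$ processors and load $s$ compute a polynomial $F$ on a Zariski-dense set. If a tensor $S$ is a linear combination of $c$ instances of $F$, then $\lambda(S)\le 4cPs^{\sigma_\lambda}$ for all $\lambda\in\Delta$.
\end{lemma}

\begin{proof}
The output equals $F$ as a rational function. By Lemma~\ref{lem:decomposition}, the inequality $\lambda(D^3F(w))\le4Ps^{\sigma_\lambda}$ holds for a dense set of points $w$. The coefficients of $D^3F(w)$ are polynomials in $w$, so by Lemma~\ref{lem:closed} it holds for all $w$.

The trilinear part of the instance $F(w+Ax+By+Cz)$ is $D^3F(w)(Ax,By,Cz)$, whose value is at most $\lambda(D^3F(w))$. The tensor $S$ is a linear combination of $c$ such parts, and we apply~\eqref{eq:subadd}.
\end{proof}

\section{Lower Bounds}

\subsection{Cubes and Cliques}

\paragraph{Cube forms.}
We view the three-dimensional cube as a hexagon $A_1A_2B_1B_2C_1C_2$ with two further vertices $G_1$ and $G_2$, where $G_h$ is adjacent to $A_h$, $B_h$ and $C_h$. Give each vertex $u$ an index set $I_u$ of size at most $m$, and each edge $uv$ a matrix $W^{uv}$ indexed by $I_u\times I_v$. The edges $A_1A_2$, $B_1B_2$ and $C_1C_2$ carry matrices of indeterminates $x$, $y$ and $z$, and the other nine edges carry constants. We call the tensor
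\[
\sum_{(i_u)\in\prod_u I_u}\ \prod_{uv}W^{uv}_{i_ui_v}
\]
a \emph{cube form of width $m$}.

\begin{lemma}\label{lem:embedding}
Let $U$ be a $d\times d\times d$ tensor of rank at most $m$, and let $dq\le m$. Then $U\otimes U\otimes\mm{q}$ is a cube form of width $m$.
\end{lemma}

\begin{proof}
Write the coefficients of $U$ as $U_{abc}=\sum_{g\in[m]}\alpha_{ga}\beta_{gb}\gamma_{gc}$. The vertices of the hexagon get the index set $[d]\times[q]$, and $G_1$ and $G_2$ get the index set $[m]$.

On the edge $G_hA_h$, the entry for $g$ and $(a,i)$ is $\alpha_{ga}$. The edges $G_hB_h$ and $G_hC_h$ use $\beta$ and $\gamma$ in the same way. On the edges $A_2B_1$, $B_2C_1$ and $C_2A_1$, an entry is $1$ if the two indices agree in their second coordinate, and $0$ otherwise. Summing first over the indices of $G_1$ and $G_2$, we obtain
\[
\sum_{i,j,k\in[q]}\ \sum_{\substack{a_1,b_1,c_1\in[d]\\ a_2,b_2,c_2\in[d]}}
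U_{a_1b_1c_1}U_{a_2b_2c_2}\;
x_{(a_1,i),(a_2,j)}\;y_{(b_1,j),(b_2,k)}\;z_{(c_1,k),(c_2,i)}\,,
\]
which is $U\otimes U\otimes\mm{q}$.
\end{proof}

\paragraph{The hard instance.}
We choose $q$ so that the factor $\mm{q}$ is worth as much as the number of nodes. We choose $U$ to be nearly extremal in~\eqref{eq:sigma}, so that a node needs about $d^2$ values to match the factor $U\otimes U$.

\begin{lemma}\label{lem:hard}
Let $\lambda\in\Delta$ have $\omega_\lambda=\omega$, and let $0<\delta<1$. For all large $m$, there is a cube form $S$ of width $m$ with
\[
\lambda(S)=\Omega\Bigl(m\cdot m^{(1-\delta)(2-2/\omega)\sigma_\lambda}\Bigr)\,.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:sigma}, there is an $r\times r\times r$ tensor $T$ with $r\ge2$ and $\lambda(T)\ge r^{(1-\delta)\sigma_\lambda}$. It does not depend on $m$. Let $t$ be the largest multiple of $3$ with $r^t\le m^{1-1/\omega}$, and put $d=r^t$ and $U=T^{\otimes t}$. Let $q$ be the largest power of $2$ with $q\le m^{1/\omega}$. Then $d=\Theta(m^{1-1/\omega})$, $q=\Theta(m^{1/\omega})$ and $dq\le m$.

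Lemma~\ref{lem:cube-power} gives $U\le\mm{d^{2/3}}$. Since $\omega<5/2$, for large $m$ we have
\[
\rank(U)\le d^{2\omega/3+o(1)}\le m^{2(\omega-1)/3+o(1)}\le m\,.
\]
By Lemma~\ref{lem:embedding}, $S=U\otimes U\otimes\mm{q}$ is a cube form of width $m$. By multiplicativity,
\[
\lambda(S)=\lambda(T)^{2t}\,q^{\omega}\ge d^{2(1-\delta)\sigma_\lambda}\,q^\omega\,. \qedhere
\]
\end{proof}

We say that a pattern $H$ \emph{expresses the cube} if there is a constant $c$ such that, for all $n\ge cm$, every cube form of width $m$ is a linear combination of at most $c$ instances of the polynomial $\Sub_H$ on $n$ nodes.

\begin{lemma}\label{lem:transfer}
If $H$ expresses the cube, then an algebraic algorithm that counts weighted copies of $H$ takes $\Omega(n^{1-2/\omega-\eps})$ rounds.
\end{lemma}

\begin{proof}
Suppose that the algorithm takes $R\ge1$ rounds, so that it has load $s=n(R+1)$. By Theorem~\ref{thm:duality}, there is $\lambda\in\Delta$ with $\omega_\lambda=\omega$. Apply Lemma~\ref{lem:capacity} to the cube form of Lemma~\ref{lem:hard} with $m=\lfloor n/c\rfloor$. We get
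\[
n\cdot n^{(1-\delta)(2-2/\omega)\sigma_\lambda}=O\bigl(n\cdot s^{\sigma_\lambda}\bigr)\,.
\]
Divide by $n$ and take the $\sigma_\lambda$th root. This gives $s=\Omega(n^{(1-\delta)(2-2/\omega)})$, and the claim follows for any $\delta\le\eps/2$.
\end{proof}

\thmcliques*

\begin{proof}
Given a cube form of width $m\le n/k$, choose $k$ disjoint classes of nodes: a copy of $I_u$ for each of the eight vertices $u$, and $k-8$ singletons. Between two classes that correspond to an edge $uv$ of the cube, use the weights $W^{uv}$. Between any other two classes, use weight $1$. All remaining pairs get weight $0$.

A $k$-clique of non-zero weight has exactly one node in each class. Hence this instance of $\Sub_{K_k}$ is the given cube form, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\subsection{Testing for Zero}

Here $\F=\C$. An algorithm with equality tests is a finite tree. At each branching, some node tests whether a rational function of its data is zero. We allow the outcome to be announced to all nodes for free. The algorithm never divides by zero, and each leaf is labelled with an answer. It has load $s$ if every path from the root to a test does, with the tested value as its output.

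A \emph{slice} is the product of a linear form in one of $x$, $y$, $z$ and a bilinear form in the other two. With $N$ variables in each vector, a slice has rank at most $N$. We define $D^3$ for holomorphic functions through their power series.

\begin{lemma}\label{lem:testing}
Let $F$ be a non-constant square-free polynomial in $N$ variables. Suppose that an algorithm with equality tests, $P$ processors and load $s$ decides whether $F(w)=0$. Then, for all $\lambda\in\Delta$ and all $w$ with $F(w)=0$,
\[
\lambda(D^3F(w))\le 4Ps^{\sigma_\lambda}+9N\,.
\]
\end{lemma}

\begin{proof}
Put $M=4Ps^{\sigma_\lambda}$, and let $V$ be an irreducible component of the zero set of $F$. All inputs in a dense open subset of $\C^N$ follow the same path, and so do all inputs in a dense open subset of $V$. The two paths end in different answers, so they separate at some test. The tested value is a rational function $g$ of the input. It is computed by the common part of the paths, which is defined at generic points of $V$. Since the paths separate, $g$ is not identically zero, and $g$ vanishes on $V$.

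Let $w_0$ be a generic point of $V$. As $F$ is square-free, near $w_0$ we have $g=F^eh$, where $e\ge1$ and $h$ is holomorphic and non-zero. Choose a holomorphic function $u$ near $w_0$ with $u^e=h$, and put $G=Fu$. Then $g=G^e$.

At a point $w$ near $w_0$, the chain rule shows that $D^3g(w)$ is $eG(w)^{e-1}D^3G(w)$ plus three slices, which are multiples of the three linear components of $G(w+x+y+z)$. If $F(w)\ne0$, then $G(w)\neq 0$, and Lemma~\ref{lem:decomposition} gives $\lambda(D^3G(w))\le M+3N$. Such points $w$ converge to $w_0$, so by Lemma~\ref{lem:closed} the same bound holds at $w_0$.

Since $F(w_0)=0$, the product rule shows that $D^3G(w_0)$ is $u(w_0)D^3F(w_0)$ plus six slices. Thus $\lambda(D^3F(w_0))\le M+9N$. This holds on a dense subset of $V$, and therefore on all of $V$ by Lemma~\ref{lem:closed}.
\end{proof}

\thmzero*

\begin{proof}
We may assume that $\omega>2$. The polynomial $F=\Sub_{K_k}$ is multilinear and hence square-free. Take $\lambda$ and $S$ as in Lemma~\ref{lem:hard}, with $m=\lfloor n/k\rfloor$. The proof of Theorem~\ref{thm:cliques} writes $S$ as a single instance $F(w+Ax+By+Cz)$. Thus $S\le D^3F(w)$ and $F(w)=S(0,0,0)=0$. Lemma~\ref{lem:testing} gives $\lambda(S)\le4ns^{\sigma_\lambda}+9n^2$, where $s=n(R+1)$.

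Since $\sigma_\lambda\ge\omega/2$, we have $\lambda(S)=\Omega(n^{1+(1-\delta)(\omega-1)})$. For small $\delta$ this exponent exceeds $2$, so $\lambda(S)=O(ns^{\sigma_\lambda})$. We conclude as in Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Cycles and Other Patterns}

A \emph{quotient} of $H$ is obtained by partitioning its vertices into independent sets and merging each set into one vertex. The \emph{multiplicity} of an edge of the quotient is the number of edges of $H$ that are mapped to it.

\begin{lemma}\label{lem:quotient}
Let $\F$ have characteristic zero, and let $H$ have no isolated vertices. Suppose that a quotient $Q$ of $H$ has the cube as a minor, with the twelve edges of the cube represented by edges of multiplicity one. Then $H$ expresses the cube.
\end{lemma}

\begin{proof}
Let $S$ be a cube form of width $m$. We first transfer it to $Q$. All vertices in the branch set of a cube vertex $u$ get the index set $I_u$, and all other vertices of $Q$ get a singleton. The edges of a spanning tree of each branch set get identity matrices. The twelve representing edges get the matrices of $S$, and all other edges of $Q$ get all-ones matrices. Write $\nu_{uv}$ for the multiplicity of $uv$. Whenever $\nu_{uv}>1$, the entries of $W^{uv}$ are $0$ or $1$, so
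\begin{equation}\label{eq:quotient}
S=\sum_{(i_u)}\ \prod_{uv\in E(Q)}\bigl(W^{uv}_{i_ui_v}\bigr)^{\nu_{uv}}\,.
\end{equation}

For an integer $t\ge1$ and scalars $\tau=(\tau_{uv})_{uv\in E(Q)}$, define a weighted graph $G_{t,\tau}$ on the triples $(u,i,l)$ with $u\in V(Q)$, $i\in I_u$ and $l\in[t]$. The weight between $(u,i,l)$ and $(v,j,l')$ is $\tau_{uv}W^{uv}_{ij}$ if $uv\in E(Q)$. It is zero otherwise, and in particular when $u=v$.

For a partition $\pi$ of $V(H)$, let $h_\pi(G)$ be the sum, over all maps $f\colon V(H)\to V(G)$ that are constant on the blocks of $\pi$, of the product of the weights of the pairs $f(a)f(b)$ with $ab\in E(H)$. The weights do not depend on $l$, so $h_\pi(G_{t,\tau})=t^{|\pi|}h_\pi(G_{1,\tau})$. M\"obius inversion on the partition lattice gives
\begin{equation}\label{eq:mobius}
|\Aut H|\cdot\Sub_H(G_{t,\tau})=\sum_\pi\mu(\pi)\,t^{|\pi|}\,h_\pi(G_{1,\tau})\,,
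\end{equation}
where $\mu(\pi)=(-1)^{|V(H)|-|\pi|}\prod_{B\in\pi}(|B|-1)!$.

The right-hand side of~\eqref{eq:mobius} is a polynomial in $t$ and $\tau$. Consider its coefficient of $t^{|V(Q)|}\prod_{uv}\tau_{uv}^{\nu_{uv}}$. A contribution comes from a partition $\pi$ with $|V(Q)|$ blocks and a map from the blocks to $V(Q)$ that covers each edge $uv$ exactly $\nu_{uv}$ times. As $Q$ has no isolated vertices, this map is onto, and hence a bijection. Summing over the indices, the contribution is $\mu(\pi)S$ by~\eqref{eq:quotient}. All these numbers $\mu(\pi)$ have the same sign, and the partition that defines $Q$ contributes. The coefficient is therefore a non-zero multiple of $S$.

By interpolation, this coefficient is a linear combination of the values of~\eqref{eq:mobius} for $1\le t\le|V(H)|+1$ and $\tau_{uv}\in\{0,\dotsc,|E(H)|\}$. There are $O(1)$ such graphs $G_{t,\tau}$, each with $O(m)$ vertices. After padding with isolated vertices, each gives an instance of $\Sub_H$.
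\end{proof}

\thmpatterns*

\begin{proof}
By Lemma~\ref{lem:transfer}, it suffices to check the condition of Lemma~\ref{lem:quotient}. In case (a), take $Q=H$.

For (b), note that adding the four long diagonals to the cube gives $K_{4,4}$, which has $16$ edges. For $k\ge16$, subdivide one diagonal $k-16$ times. The result is a connected simple graph with $k$ edges and even degrees, and it contains the cube. An Euler tour exhibits it as a quotient of the $k$-cycle in which all multiplicities are one.

For (c), let $a_1b_1,\dotsc,a_{c_0}b_{c_0}$ be a matching. Colour each pair $i<j$ by recording which of $a_ia_j$, $a_ib_j$, $b_ia_j$ and $b_ib_j$ are edges. If $c_0$ is large enough, Ramsey's theorem gives twelve indices all of whose pairs have the same colour. If this colour records an edge, then suitable endpoints of the first four and the last four of these matching edges contain a $K_{4,4}$, and case (a) applies. Otherwise the twelve edges form an induced matching. Assign them to the twelve edges of the cube, and merge the endpoints that go to the same cube vertex. The merged sets are independent, and each edge of the cube has multiplicity one.
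\end{proof}

\subsection{Any Number of Processors}

With two more vertices in the pattern, the extremal tensor can fill the whole input.

\thmload*

\begin{proof}
Let $0<\delta<1$. Choose $\lambda\in\Delta$ and an $r\times r\times r$ tensor $T$ with $r\ge 2$ and $\lambda(T)\ge r^{(1-\delta)\sigma}$. Let $d=r^t$ be the largest power of $r$ with $d^2\le n/k$, and put $U=T^{\otimes t}$. Like every $d\times d\times d$ tensor, $U$ has rank at most $d^2$. Write $U_{abc}=\sum_{g\in[d^2]}\alpha_{ga}\beta_{gb}\gamma_{gc}$.

For $h\in\{1,2\}$, take classes $A_h$, $B_h$ and $C_h$ indexed by $[d]^2$. For $h,l\in\{1,2\}$, take a class $G_{hl}$ indexed by $[d^2]$. Add $k-10$ singleton classes. The pairs $A_1A_2$, $B_1B_2$ and $C_1C_2$ carry the weights $x$, $y$ and $z$. The weight between $g\in G_{hl}$ and $(a_1,a_2)\in A_h$ is $\alpha_{ga_l}$, and we use $\beta$ and $\gamma$ in the same way for $B_h$ and $C_h$. All other weights between distinct classes are $1$, and the remaining weights are $0$.

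Summing over the four classes $G_{hl}$ shows that this instance of $\Sub_{K_k}$ is $U^{\otimes4}$. By Lemma~\ref{lem:capacity},
\[
d^{4(1-\delta)\sigma}\le\lambda(U^{\otimes4})\le4Ps^{\sigma_\lambda}\le4Ps^{\sigma}\,.
\]
Since $d^2=\Theta(n)$, we get $s=\Omega(n^{2-2\delta}/P^{1/\sigma})$. Finally, $1/\sigma\le2/\omega$.
\end{proof}

\section{Upper Bounds}

We now show that Lemma~\ref{lem:capacity} is the only obstruction to computing a $T$-product quickly.

\thmformula*

Let $\rho^*$ denote the right-hand side.

\paragraph{Lower bound.}
Suppose that the $T$-product takes $R$ rounds. Give each variable $z_i$ to the node that holds output $i$. In one more round, the nodes can send their partial sums to a single node, which outputs the trilinear form $T^{\otimes k}(x,y,z)$. The load is $O(nR)$. Lemma~\ref{lem:capacity} gives
\[
n^{2\log_d\lambda(T)}=O\bigl(n\,(nR)^{\sigma_\lambda}\bigr)
\]
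for every $\lambda\in\Delta$, and hence $\ralg(T)\ge\rho^*$.

\paragraph{Preliminaries.}
For the algorithm, we first find a decomposition of constant size. Fix $\gamma>1+\rho^*$. For each $\lambda\in\Delta$, definition~\eqref{eq:sigma} gives a non-zero $r\times r\times r$ tensor $U$ with
\[
1+\gamma\log_r\lambda(U)>2\log_d\lambda(T)\,.
\]
For fixed $U$, this is an open condition on $\lambda$. By compactness, finitely many tensors $U_i$, with dimensions $r_i$, suffice for all of $\Delta$. For an integer $j\ge1$, put $b=d^j$ and
\[
V_0=\bigoplus_i U_i^{\otimes\lceil\gamma\log_{r_i}b\rceil}\,.
\]
The size of $V_0$ is at most $b^\gamma\sum_i r_i$. For every $\lambda\in\Delta$, one of the summands shows that
\[
\lambda(\unit{b}\otimes V_0)\ge b^{2\log_d\lambda(T)}=\lambda(T^{\otimes2j})\,.
\]
Theorem~\ref{thm:duality} now gives $T^{\otimes2j\ell}\le\unit{b^\ell}\otimes\unit{2^{o(\ell)}}\otimes V_0^{\otimes\ell}$. Fix first $j$ and then $\ell$ large enough, and put $K=b^\ell$ and $T'=T^{\otimes2j\ell}$. Then $T'$ is a $K^2\times K^2\times K^2$ tensor, and
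\begin{equation}\label{eq:base}
T'\le\unit{K}\otimes V
\end{equation}
for an $L\times L\times L$ tensor $V$ with $L\le K^{\gamma+\eps}$. By padding $V$, we may assume $L\ge K$. Let $A,B,C\colon\F^{K^2}\to\F^{KL}$ be the linear maps in~\eqref{eq:base}.

\paragraph{Algorithm description.}
Assume first that $n=K^t$. The task is then to evaluate the bilinear map $T'^{\otimes t}$ on inputs $x$ and $y$.
\begin{description}
\item[Step 1: Encoding the inputs.] The nodes compute $A^{\otimes t}x$ and $B^{\otimes t}y$. As in Yates's algorithm~\cite{Yates}, they apply one Kronecker factor at a time, keeping each intermediate vector evenly distributed. The results are indexed by $[K]^t\times[L]^t$, and node $v\in[K]^t$ receives the entries with first index $v$.
\item[Step 2: Local evaluation.] Each node applies the bilinear map $V^{\otimes t}$ to its two vectors of length $L^t$. This needs no communication.
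\item[Step 3: Decoding the output.] The nodes apply the transpose of $C^{\otimes t}$ to the vector of all local results, again one factor at a time, and deliver the outputs.
\end{description}

\paragraph{Analysis.}
Correctness is the $t$th Kronecker power of~\eqref{eq:base}. Every intermediate vector has at most $(KL)^t=nL^t$ entries. In each stage, a new entry depends on $O(1)$ old entries, and an old entry is needed for $O(1)$ new ones. Each node thus sends and receives $O(L^t)$ values per stage, in a pattern known in advance. A known pattern with at most $n$ messages from and to each node can be routed in two rounds~\cite[Lemma~1]{DLP}. The $O(t)$ stages therefore take $O(tL^t/n)=O(n^{\gamma-1+\eps}\log n)$ rounds in total.

For general $n$, let $K^{t-1}<n\le K^t$. Each node simulates at most $K$ nodes, which costs a constant factor. Since $T\ne0$, a smaller power of $T$ is obtained from $T'^{\otimes t}$ by setting variables to zero and rescaling. Letting $\gamma\to1+\rho^*$ and $\eps\to0$ completes the proof of Theorem~\ref{thm:formula}.

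Over the rationals, the algorithm is built from finitely many constants. On integer inputs with $O(\log n)$ bits, its messages have $O(\log n)$ bits, so it also runs in the standard congested clique.

\corworst*

\begin{proof}
For fixed $\lambda$, the supremum of $\log_d\lambda(T)$ over all $d$ and $T$ is $\sigma_\lambda$. Exchanging the two suprema in Theorem~\ref{thm:formula} gives $\sup_\lambda(1-1/\sigma_\lambda)=1-1/\sigma$.
\end{proof}

\cormm*

\begin{proof}
Apply Theorem~\ref{thm:formula} with $T=\mm{2}$ and $d=4$, so that $2\log_d\lambda(T)=\omega_\lambda$. The flattening rank has $\omega_\lambda=2$ and $\sigma_\lambda=1$, so the maximum with $0$ can be dropped. We have $\omega_\lambda\ge1$, because $\unit{2}\le\mm{2}$. The function $\sigma_\lambda$ is a supremum of continuous functions of $\lambda$. Hence $(\omega_\lambda-1)/\sigma_\lambda$ is upper semicontinuous, and it attains its maximum on $\Delta$.

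A point with $\omega_\lambda=\omega$ gives the lower bound, since $\sigma_\lambda\le\sigma$. For the upper bound, $\sigma_\lambda\ge\omega_\lambda/2$ gives
\[
\frac{\omega_\lambda-1}{\sigma_\lambda}\le2-\frac{2}{\omega_\lambda}\le2-\frac{2}{\omega}\,.
\]
Both inequalities are tight exactly when $\omega_\lambda=\omega$ and $\sigma_\lambda=\omega/2$.
\end{proof}

\section{Conclusions}

If $\omega>2$, algebraic algorithms need polynomially many rounds to count weighted cliques on at least eight vertices, and in characteristic zero the same holds for cubes and long cycles. Unlimited local computation does not remove this cost. For Kronecker powers of a fixed tensor, the asymptotic spectrum determines the algebraic round exponent exactly.

The main case left open is the triangle, or matrix multiplication itself. Our proof needs room in the pattern for an extremal tensor, and we do not know how to find such room in a triangle. By Corollary~\ref{cor:mm}, the inequality $\sigma<\omega-1$ would give a polynomial lower bound, and $\sigma=\omega/2$ would show that the exponent of~\cite{CKKLPS} is optimal among algebraic algorithms.

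For large cliques, a wide gap remains between the lower and upper bounds. Corollary~\ref{cor:worst} shows that Kronecker powers of trilinear forms cannot take the lower bound beyond $n^{1-1/\sigma}$. Finally, our arguments rely on derivatives, and it is open whether any of the lower bounds extend to algorithms that compute arbitrary functions of bits.

\end{document}
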